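# A Note on the Length of the Path of Steepest Descent

Claude

*Autonomous unpublished manuscript*

Let $B$ be a real, reflexive, strictly convex Banach space, and write $(y,x)$ for the value of $y\in B^*$ at $x\in B$. Let $f:B\to R$ be a Gateaux differentiable functional whose gradient $F$ satisfies

$$\|F(x+h)-F(x)\|\le M(r)\|h\|^\delta\qquad(\|x\|,\|x+h\|\le r),\tag{1}$$

$$(F(x+h)-F(x),h)\ge\mathfrak S(\|h\|)\qquad(x,h\in B).\tag{2}$$

Here $0<\delta\le1$, and $M$ is positive, continuous and nondecreasing. The *modulus* $\mathfrak S$ is continuous and strictly increasing, with $\mathfrak S(0)=0$. Such a functional has exactly one minimum point $x_0$.

Diviš [4] studied the process

$$x_{n+1}=x_n-\epsilon_nAF(x_n),\qquad n=1,2,\ldots,\tag{3}$$

in which $A$ is the duality mapping defined by $(y,Ay)=\|y\|\,\|Ay\|$ and $\|Ay\|=\varphi(\|y\|)$. The gauge $\varphi$ is an increasing homeomorphism of $[0,\infty)$ with $\varphi^\delta(r)=O(r)$ as $r\to0$. With $F_n=F(x_n)$, the coefficients are subject to

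$$\tfrac14\le\epsilon_n^\delta M_nP_n\le\tfrac12,\tag{4}$$

where $M_n=\max\{1,M(\|x_n\|+\varphi(\|F_n\|))\}$ and $P_n=\max\{1,\varphi^\delta(\|F_n\|)/\|F_n\|\}$. The process stops if $F_n=0$. By [4, Theorem 2], $x_n\to x_0$ for every $x_1$, every modulus and every such space. (The coercivity required there follows from (2): division of $[0,x]$ into $\lfloor\|x\|\rfloor$ equal parts gives $(F(x),x)\ge\lfloor\|x\|\rfloor^2\mathfrak S(1)-\|F(0)\|\,\|x\|$.)

We ask when this conclusion can be strengthened to

$$L=\sum_n\|x_{n+1}-x_n\|<\infty .$$

The answer depends on both the modulus and the norm, and involves the integrals

$$I_1(\mathfrak S)=\int_0^1\log^+\frac1{\mathfrak S(t)}\,dt,\qquad I_{1/2}(\mathfrak S)=\int_0^1\Big(\log^+\frac1{\mathfrak S(t)}\Big)^{1/2}dt .$$

Consider moduli for which $\mathfrak S(t)/t^m$ is nondecreasing near $0$, with $m$ sufficiently large. We show that the exact condition in infinite-dimensional Hilbert space is $I_{1/2}<\infty$. In infinite-dimensional $L_p$, with $1<p<\infty$, $p\ne2$ and $\delta\le p-1$, it is $I_1<\infty$. The latter is also the exact condition for certain norms on $\ell_2$ arbitrarily close to the usual one.

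In Euclidean space, bounded curves of steepest descent of convex functions have finite length, with a bound depending on the dimension (Manselli and Pucci [8]). In Hilbert space, Bolte, Daniilidis, Ley and Mazet [1] obtain the Kurdyka–Łojasiewicz inequality, and hence finite length, from a growth condition which here amounts to $I_1<\infty$. Bounds in terms of the condition number are given by Gupta, Balakrishnan and Ramdas [7].

We begin with two auxiliary results. The first is the criterion of [1], adapted to (3). Suppose $x_1\ne x_0$, and put

$$s_n=\|x_{n+1}-x_n\|,\qquad d_n=\|x_n-x_0\|,\qquad g_n=f(x_n)-f(x_0),$$

$$\psi(t)=\int_0^t\frac{\mathfrak S(s)}s\,ds,\qquad\Lambda(t)=1+\log\frac{g_1}{\psi(t)}.$$

Note that $\psi(t)\ge\mathfrak S(t/2)\log2$.

**PROPOSITION 1.** *Under* (1)–(4) *we have $L\le2\int_0^{\psi^{-1}(g_1)}\Lambda(t)\,dt$. In particular, $L<\infty$ if $I_1(\mathfrak S)<\infty$.*

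*Proof.* From (4) we get $2s_n\le\varphi(\|F_n\|)$ and

$$s_n^\delta\le\|F_n\|/(2M_n)\le\|F_n\|.\tag{5}$$

Let $e$ be the unit vector in the direction of $AF_n$. By (1),

$$f(x_n-te)\le f(x_n)-t\|F_n\|\Big(1-\frac{(t/s_n)^\delta}{2+2\delta}\Big),\qquad0\le t\le2s_n .$$

Taking $t=s_n$ and $t=2s_n$, and using $2^\delta\le1+\delta$, we find

$$s_n\|F_n\|\le2(g_n-g_{n+1}),\qquad s_n\|F_n\|\le g_n.\tag{6}$$

Also, (2) and convexity give $\psi(d_n)\le g_n\le(F_n,x_n-x_0)$.

Let $\theta_n=1-g_{n+1}/g_n$, so that $0\le\theta_n\le\min\{1,\log(g_n/g_{n+1})\}$. If $d_N>t$, then $\sum_{n\le N}\theta_n\le1+\log(g_1/g_N)\le\Lambda(t)$. Hence

$$\sum_{n:\,d_n>t}\theta_n\le\Lambda(t),\qquad0<t<\psi^{-1}(g_1).\tag{7}$$

Finally, $s_n\le2d_n\theta_n$ by (6), and integration of (7) gives the assertion. ∎

The examples require that $B$ carry functionals satisfying (1) and (2). We shall use the following condition.

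(H) *$B$ has an equivalent norm $|\cdot|$ with modulus of smoothness of power type $1+\delta$ and modulus of convexity of some power type $q$, $2\le q<\infty$.*

We normalize this norm by $\|x\|\le|x|\le K\|x\|$ and denote its gradient by $\Gamma$. Then, for some $C,c_0>0$,

$$\|\Gamma(x)-\Gamma(x')\|\le C(\|x-x'\|/|x|)^\delta\qquad(x,x'\ne0),\tag{8}$$

$$|x'|^q\ge|x|^q+q|x|^{q-1}(\Gamma(x),x'-x)+c_0\|x'-x\|^q;\tag{9}$$

see [3, Chap. IV] and [13]. The process (3) always refers to the original norm.

*Remark 1.* Hilbert space satisfies (H) for every $\delta$, and $L_p$ satisfies it for $\delta\le\min(1,p-1)$. In fact (H) holds whenever some functional on $B$ satisfies (1) and (2). Such a functional yields a bump function with $\delta$-Hölder gradient, and hence a norm with the required smoothness [3, Chap. V]. A norm with convexity of power type then exists by Pisier's theorem [10], and the two properties can be combined by [6]. The proofs below do not use this fact.

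**PROPOSITION 2.** *Assume* (H)*, and let $\mathfrak S(t)/t^q$ be nondecreasing near $0$. There is a convex functional $U\ge0$, with $U(0)=0$, whose gradient $U'$ satisfies* (2)*, satisfies* (1) *for some $M$, and obeys*

$$\sup_{\|x\|\le r}\|U'(x)\|\le C\,\mathfrak S(3Kr)/r\qquad\text{for small }r>0.$$

*Proof.* If $\chi$ has Lipschitz constant $\lambda$ on $[0,R]$ and $\chi(0)=0$, then (8) gives

$$\|\chi(|x|)\Gamma(x)-\chi(|x'|)\Gamma(x')\|\le C\lambda R^{1-\delta}\|x-x'\|^\delta\qquad(|x|,|x'|\le R).\tag{10}$$

Put

$$\omega(t)=\sup_{0<s\le t}\frac{\mathfrak S(s)}{s^q},\qquad\gamma(t)=\frac1{c_0}\int_2^3\omega(st)\,ds,\qquad U(x)=\int_0^{|x|}q\gamma(t)t^{q-1}dt.$$

The function $\gamma(t)t^{q-1}=c_0^{-1}t^{q-2}\int_{2t}^{3t}\omega$ is locally Lipschitz on $[0,\infty)$, so (1) follows from (10). The bound on $U'$ follows from $c_0\gamma(t)\le\omega(3t)$.

Since $\gamma$ is nondecreasing, $U(x')-U(x)\ge\gamma(|x|)(|x'|^q-|x|^q)$. Thus, by (9),

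$$U(x')-U(x)-(U'(x),x'-x)\ge\omega(2|x|)\|x'-x\|^q .$$

Add the same inequality with $x$ and $x'$ interchanged. Since $2\max(|x|,|x'|)\ge\|x'-x\|$, we obtain (2). ∎

We now state the main results. Recall that $\ell_p$ is *finitely representable* in $B$ if every $\ell_p^N$ embeds in $B$ with distortion arbitrarily close to $1$.

**THEOREM 1.** *Let $B$ be a Hilbert space. Under* (1)–(4),

$$L\le6\int_0^{d_1}\Lambda(t)^{1/2}\,dt .$$

*In particular, $L<\infty$ if $I_{1/2}(\mathfrak S)<\infty$.*

**THEOREM 2.** *Let $B$ be infinite-dimensional and satisfy* (H)*. There is a number $m=m(B,\delta)$ with the following property. Let $\mathfrak S(t)/t^m$ be nondecreasing near $0$, and assume one of the following:*

(i) *$I_{1/2}(\mathfrak S)=\infty$.*

(ii) *$I_1(\mathfrak S)=\infty$, and $\ell_p$ is finitely representable in $B$ for some $p\ne2$, $1<p<\infty$.*

*Then there are a functional $f$, satisfying* (1) *for some $M$ and* (2)*, and a ball about the origin such that $L=\infty$ for every $x_1$ in this ball, every gauge $\varphi$, and every choice of the $\epsilon_n$ allowed by* (4).

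**THEOREM 3.** *For every $\varepsilon>0$ there is a strictly convex norm on $\ell_2$, with $\|x\|_2\le\|x\|\le(1+\varepsilon)\|x\|_2$, having the following property. For each $\delta\in(0,1]$ there is an $m$ such that the conclusion of Theorem* 2 *holds whenever $\mathfrak S(t)/t^m$ is nondecreasing near $0$ and $I_1(\mathfrak S)=\infty$.*

*Remark 2.* For $\mathfrak S(t)=\exp(-t^{-\beta})$, finite length is therefore guaranteed in $\ell_2$ exactly when $\beta<2$. In $\ell_p$ or $L_p[0,1]$, with $p\ne2$ and $\delta\le p-1$, it is guaranteed exactly when $\beta<1$.

For an arbitrary modulus $\mathfrak S$, the modulus $t^m\mathfrak S(t)$ has the required monotonicity, and the factor $t^m$ affects the convergence of neither integral. Up to such a factor, the two tests are thus exact for all moduli.

By the Maurey–Pisier theorem [9], the geometric assumption in (ii) holds unless $B$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$. For these remaining spaces we do not determine the exact test in general. It lies between the two given here, and Theorems 1 and 3 show that both extremes occur.

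*Proof of Theorem 1.* Here $x_{n+1}=x_n-h_nF_n$, with $h_n=s_n/\|F_n\|$. The second inequality of (6) gives

$$d_{n+1}^2\le d_n^2-2h_ng_n+h_ns_n\|F_n\|\le d_n^2-h_ng_n .$$

The first then gives

$$s_n^2=h_ns_n\|F_n\|\le2h_ng_n\theta_n\le2\theta_n(d_n^2-d_{n+1}^2).$$

By the Cauchy–Schwarz inequality and (7),

$$\sum_{n:\,t<d_n\le2t}s_n\le2\sqrt2\,t\,\Lambda(t)^{1/2}\le4\sqrt2\int_{t/2}^t\Lambda(s)^{1/2}ds .$$

It remains to sum over $t=2^{-k}d_1$, $k\ge1$. ∎

*Remark 3.* If $\delta=1$, $M$ is constant and $\mathfrak S(t)=\mu t^2$, then $\Lambda(t)\le1+\log(M/\mu)+2\log(d_1/t)$. Theorem 1 yields

$$L\le6\,\|x_1-x_0\|\,\big(3+\log(M/\mu)\big)^{1/2}.$$

In [7] this order of growth is obtained, and shown to be exact, for quadratic functionals. The bound given there for general strongly convex functionals is of order $(M/\mu)^{1/2}$.

To prove Theorem 2 we construct a polygon of infinite length, and then a functional which forces the process to pass near all of its vertices from some index on. For points $z_j$ with $z_{j-1}\ne z_j$, write

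$$l_j=\|z_{j-1}-z_j\|,\qquad v_j=(z_{j-1}-z_j)/l_j .$$

We call a pair of indices $j<i$ *$a$-separated* if

$$(y,z_j-z_i)\ge al_j\qquad\text{whenever }\|y\|\le1\text{ and }(y,v_j)\ge1-a^j .$$

An *$a$-chain*, where $0<a\le\frac14$, is a sequence $z_1,z_2,\ldots$ tending to $0$ such that $2al_j\le l_{j+1}\le l_j/a$ for $j\ge2$ and all pairs $2\le j<i$ are $a$-separated. These requirements become weaker as $a$ decreases, and they imply that $l_j\ge a^j$ for large $j$.

Case (ii) depends on the following property of $B$.

(T) *There is an $\eta\in(0,1)$ such that, for every $N$, some finite-dimensional space which embeds in $B$ with distortion arbitrarily close to $1$ contains unit vectors $u_0,\ldots,u_N$ satisfying*

$$\|u_{j-1}-tu_j-\eta(u_j-t'u_i)\|\le\|u_{j-1}-tu_j\|-\eta^2\tag{11}$$

*for $1\le j<i\le N$ and $t,t'\in[0,1]$.*

**LEMMA 1.** *If $\ell_p$ is finitely representable in $B$, where $1<p<\infty$ and $p\ne2$, then $B$ has property* (T).

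*Proof.* Let $Jx$ denote the norming functional of a nonzero vector $x$ in $\ell_p$. Choose $\lambda>0$ with $\lambda^{p-2}>1$. In $\ell_p^2$, let $u$ be the unit vector in the direction $(1,\lambda)$, and let $v=(1,-1/\lambda)$. The numbers $(Ju,v)$ and $(Jv,u)$ have the signs of $1-\lambda^{p-2}$ and $1-\lambda^{2-p}$, so

$$(Ju,v)<0<(Jv,u).$$

By the first inequality, $\bar u=u+sv$ is a unit vector for some $s>0$. Since $u$ and $\bar u$ are independent, $|(J\bar u,u)|<1$. The convex function $t\mapsto\|\bar u-tu\|$ has derivative $-(Jv,u)$ at $t=1$. Hence, for $0\le t\le1$,

$$(J(\bar u-tu),u)\ge(Jv,u),\qquad\|\bar u-tu\|\ge s\|v\|.$$

In $\ell_p^{2^N}$ put $u_j=u^{\otimes j}\otimes\bar u^{\otimes(N-j)}$. Norms and norming functionals are multiplicative on tensor products. Thus $d=u_{j-1}-tu_j$ has norm at least $s\|v\|$, and

$$(Jd,u_j-t'u_i)=(J(\bar u-tu),u)\big(1-t'(J\bar u,u)^{i-j}\big)\ge(Jv,u)\big(1-|(J\bar u,u)|\big)=:c>0 .$$

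By the uniform smoothness of $\ell_p$, the left side of (11) is at most $\|d\|-c\eta+o(\eta)$, uniformly in $N,i,j,t,t'$. So (11) holds for small $\eta$. ∎

**LEMMA 2.** *Let $B$ be infinite-dimensional. There is an $a=a(B)$ with the following property. Let $\rho_j>0$, $\rho_j\to0$ and $\rho_j/2\le\rho_{j+1}\le\rho_j$. Suppose that either*

(i) *$\sum\rho_j/\sqrt j=\infty$, or*

(ii) *$\sum\rho_j=\infty$ and $B$ has property* (T).

*Then $B$ contains an $a$-chain with $\|z_j\|\le\rho_j$ and $\sum l_j=\infty$.*

*Proof.* We first find $b\in(0,\frac18)$, depending only on $B$, such that for every $k\ge1$ and $0<r\le\rho_k$ there is a *block* $z_k,\ldots,z_N$ in $B$ with the following properties. In stating them we temporarily put $z_{N+1}=0$.

(a) $r/2\le\|z_k\|\le r$, and $\|z_j\|\le\min(r/8,\rho_j)$ for $j>k$.

(b) For $k<j<i\le N+1$, the pair $j,i$ is $b$-separated, $l_{j+1}\ge bl_j$ and $l_i\le l_j/b$.

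(c) $l_{k+1}+\cdots+l_N\ge1$.

It suffices to find such points in a finite-dimensional space which embeds in $B$ with distortion arbitrarily close to $1$, with $2b$ in place of $b$, with $\|z_k\|\ge3r/4$, and with the sum in (c) at least $2$. Indeed, take an embedding $T$ with $(1-b^N)\|z\|\le\|Tz\|\le\|z\|$. If $\|y\|\le1$ and $(y,Tv_j)\ge(1-b^j)\|Tv_j\|$, then $\|T^*y\|\le1$ and $(T^*y,v_j)\ge1-(2b)^j$. So the images are $b$-separated, and the other properties are immediate.

Put $t_k=r$ and $t_j=\min(r/8,\rho_j)$ for $j>k$. Then $t_j/8\le t_{j+1}\le t_j$, and $t_j=\rho_j$ for large $j$.

*Blocks in case* (ii). Take $u_0,\ldots,u_{N+1}$ from (T), and let $z_j=t_ju_j$ for $k\le j\le N$. By (11),

$$\eta^2t_{j-1}\le l_j\le2t_{j-1}\qquad(k<j\le N+1).$$

Let $k<j<i\le N+1$, $\|y\|\le1$ and $(y,v_j)\ge1-\eta^2/4$. Apply $y$ to the vector on the left of (11), with $t=t_j/t_{j-1}$ and $t'=\|z_i\|/t_j$. This gives $(y,u_j-t'u_i)\ge\eta/2$, and hence

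$$(y,z_j-z_i)\ge\eta t_j/2\ge\eta l_j/32 .$$

All the requirements follow if $N$ is large and $b$ is small in terms of $\eta$.

*Blocks in case* (i). For $j>k$ put

$$\beta_j=\Big(\sum_{n\ge j}\frac{t_n^2-t_{n+1}^2}n\Big)^{1/2}.$$

This sequence is nonincreasing, and $\sum_{i\ge j}\beta_i^2\le t_j^2$. We claim that $\sum\beta_j=\infty$; the computation is of the kind underlying Stechkin's criterion for absolute convergence [11]. For large $j$ we have $\beta_j\ge(\rho_j-\rho_{2j})/\sqrt{2j}$. If $\sum\beta_j$ converged, condensation would give $\sum2^{n/2}(\rho_{2^n}-\rho_{2^{n+1}})<\infty$. Writing $\rho_{2^n}$ as a sum of these differences, we would get $\sum2^{n/2}\rho_{2^n}<\infty$, contrary to (i).

Let $\kappa=1/100$, $\alpha_k=3r/4$, and $\alpha_j=\kappa\max(\alpha_{j-1},\beta_j)$ for $j>k$. Then $\kappa\alpha_{j-1}\le\alpha_j\le\alpha_{j-1}$, $\alpha_j\le t_j$ and $\sum\alpha_j=\infty$. For $k<j\le N$,

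$$\sum_{i=j}^N\alpha_i^2\le\kappa^2\Big(t_{j-1}^2+t_j^2+\sum_{i=j}^N\alpha_i^2\Big),\qquad\text{so that}\qquad\sum_{i=j}^N\alpha_i^2\le\frac{t_j^2}{100}.$$

By Dvoretzky's theorem [5], $\ell_2$ is finitely representable in $B$. We may therefore work with orthonormal vectors $e_i$, and we put

$$z_j=\alpha_je_j+2\sum_{j<i\le N}\alpha_ie_i .$$

Then (a) holds, with $\|z_k\|\ge3r/4$. Since $z_{j-1}-z_j=\alpha_{j-1}e_{j-1}+\alpha_je_j$ for $k<j\le N$, and $z_N=\alpha_Ne_N$, we have $\alpha_{j-1}\le l_j\le\sqrt2\,\alpha_{j-1}$ for $k<j\le N+1$. For $k<j<i\le N+1$,

$$(v_j,z_j-z_i)=\alpha_j^2/l_j\ge\kappa^2l_j/2,\qquad\|z_j-z_i\|\le r\le\kappa^{-j}l_j .$$

If $\|y\|\le1$ and $(y,v_j)\ge1-\kappa^{7j}$, then $\|y-v_j\|^2\le2\kappa^{7j}$, and so $(y,z_j-z_i)\ge\kappa^2l_j/4$. All the requirements hold with $2b=\kappa^7$ and $N$ large.

*Joining the blocks.* Let $\zeta=b^2/4$, and start with a block for $k=1$, $r=\rho_1$. When a block ends at $z_N$, take the next one with $k=N+16$ and $r=\zeta^{16}\|z_N\|\le\rho_k$.

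The unit circle of a normed plane has length at most $8$ [12, Chap. 4]. Hence there are unit vectors $\hat z_N,\ldots,\hat z_k$, leading from $z_N/\|z_N\|$ to $z_k/\|z_k\|$, with consecutive distances at most $\frac14$. Put $z_j=\zeta^{j-N}\|z_N\|\hat z_j$ for $N<j<k$.

The resulting infinite sequence has $\|z_j\|\le\rho_j$ and $\sum l_j=\infty$. Since $\frac34\le l_j/\|z_{j-1}\|\le\frac54$ for $N<j\le k+1$, all the ratios $l_{j+1}/l_j$ lie between positive constants depending only on $b$. It remains to check separation.

If the segment $[z_{j-1},z_j]$ belongs to the block ending at $z_N$ and $i>N$, then $\|z_i\|\le\zeta\|z_N\|\le bl_j/2$. By (b), the pair $j,i$ is $b/2$-separated.

If $N<j\le k$, then $\|v_j-\hat z_j\|\le2\zeta+\frac14$, and $\|z_i\|\le\|z_j\|/4$ for all $i>j$. Thus $\|y\|\le1$ and $(y,v_j)\ge\frac78$ imply $(y,\hat z_j)\ge\frac12$, and so

$$(y,z_j-z_i)\ge\|z_j\|/4\ge\zeta l_j/16 .$$

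The sequence is therefore an $a$-chain, with $a$ depending only on $b$. ∎

*Proof of Theorem 2.* In case (ii) we shall use only property (T), which holds by Lemma 1. Take $a$ from Lemma 2, and choose $m\ge q$ with $a^{33/m}\ge\frac12$. Define $\rho_j$ for large $j$ by

$$\mathfrak S(21K\rho_j)=a^{33j},$$

and continue the sequence as a constant to the smaller indices. The monotonicity of $\mathfrak S(t)/t^m$ gives $\rho_j/2\le\rho_{j+1}\le\rho_j$. For small $t$, the number of indices with $\rho_j>t$ is

$$n(t)=\frac{\log(1/\mathfrak S(21Kt))}{33\log(1/a)}+O(1).$$

Since $\sum\rho_j=\int n(t)\,dt$ and $\sum\rho_j/\sqrt j\ge\int n(t)^{1/2}dt$, Lemma 2 applies in either case. Let $(z_j)$ be the chain it provides.

*The functional.* Put

$$\tau_j=a^{5j},\qquad\mu_j=a^{8j},\qquad w_j=\mu_j^3,\qquad c_j=\sum_{i>j}w_il_i,$$

and let $z_\infty=0$, $c_\infty=0$. From $l_{i+1}\le l_i/a$ we get $c_j\le aw_jl_j/2$ for $j\ge2$. Define

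$$G(x)=\min_\pi\Big\{\sum_i\pi_ic_i+\Big|x-\sum_i\pi_iz_i\Big|^3\Big\},$$

where $\pi$ runs over the probability measures on the compact set $\{1,2,\ldots,\infty\}$. The minimum exists because $z_i\to0$ and $c_i\to0$. Thus $G$ is the convex envelope of the data $(z_i,c_i)$, smoothed in the usual way by infimal convolution. (For other convex counterexamples built from prescribed geometric data, see [1, 2].)

The functional $G$ is convex, $0\le G(x)\le|x|^3$, and $G(z_j)\le c_j$. For a minimizing $\pi$, put $\xi=x-\sum\pi_iz_i$. Then $|\xi|\le G(x)^{1/3}$ and $G(x+h)-G(x)\le|\xi+h|^3-|\xi|^3$. By convexity and (10), $G$ is differentiable, $G'(x)=3|\xi|^2\Gamma(\xi)$, and

$$0\le G(x+h)-G(x)-(G'(x),h)\le C\big(G(x)^{1/3}+\|h\|\big)^{2-\delta}\|h\|^{1+\delta}.\tag{12}$$

Convexity also gives

$$(G'(x+h)-G'(x),h')\le G(x+h+h')-G(x)-(G'(x),h+h').$$

Taking the supremum over $\|h'\|=\|h\|$, we see that $G'$ is $\delta$-Hölder on bounded sets.

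Let $f=G+U$, with $U$ from Proposition 2. Then $f$ satisfies (1) and (2), and its minimum point is $0$. By a *step* we shall mean a passage from $x$ to $x^+=x-se$, where

$$\|e\|=1,\qquad(F(x),e)=\|F(x)\|,\qquad s\ge0,\qquad s^\delta\le\|F(x)\|.$$

By (5), the process (3) consists of steps. The set

$$W_j=\{x:\|x-z_j\|\le2\tau_j,\ G(x)\le c_j+w_j\tau_j\}$$

is a neighborhood of $z_j$. We shall prove the following assertion.

$(*)$ *For all sufficiently large $j$, every sequence of steps which starts in $W_{j-1}$ and converges to $0$ meets $W_j$.*

Below, $C$ and the constants in $O(\cdot)$ do not depend on $j$, on the points considered, or on the steps.

*Distance from the $j$th segment.* Fix a large $j$. Let $Y=\{y:\|y\|\le1,\ (y,v_j)\ge1-a^j\}$, and put

$$E(x)=\frac{G(x)-c_j}{w_j},\qquad\sigma(x)=\sup_{y\in Y}(y,x-z_j).$$

The function $\sigma$ is $1$-Lipschitz, $\sigma(x)\le\|x-z_j\|$, and $\sigma(z_{j-1})=l_j$. For $y\in Y$ we have

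$$\frac{c_i-c_j}{w_j}-(y,z_i-z_j)\ge\begin{cases}0,&i=j-1,\ j,\\ al_j/2,&\text{otherwise.}\end{cases}\tag{13}$$

For $j<i\le\infty$ this follows from separation and $c_j\le aw_jl_j/2$. For $i<j$ we use

$$\frac{c_i-c_j}{w_j}=\sum_{i<n\le j}\frac{w_n}{w_j}\,l_n\ge\sum_{i<n\le j}l_n\ge\|z_i-z_j\|.$$

If $i<j-1$, the term $n=j-1$ contributes an excess of at least $l_{j-1}\ge al_j$ in the first inequality.

Suppose that $E(x)\le\frac32l_j$. Then $G(x)=O(w_j)$, so $\|\xi\|=O(\mu_j)$. Let $\pi^*=1-\pi_{j-1}-\pi_j$. Averaging (13) with respect to $\pi$ gives

$$E(x)\ge\sigma(x)-\|\xi\|+al_j\pi^*/2 .$$

The distance $D(x)$ from $x$ to $[z_{j-1},z_j]$ is at most $\|\xi\|+2\rho_1\pi^*$. Since $l_j\ge a^j$, we conclude that

$$\sigma(x)\le E(x)+C\mu_j,\qquad D(x)\le Ca^{-j}\big(E(x)-\sigma(x)+C\mu_j\big).\tag{14}$$

Call $x$ *regular* if

$$\tau_j<E(x)\le\tfrac32l_j\qquad\text{and}\qquad E(x)\le(1+a^{3j})\sigma(x).$$

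At a regular point $\sigma(x)>\tau_j/2$. As $\mu_j=a^{3j}\tau_j$, (14) gives $D(x)\le Ca^{2j}\|x-z_j\|$. The unit vector in the direction of $x-z_j$ is therefore within $2Ca^{2j}\le a^j$ of $v_j$, and its norming functionals belong to $Y$. Together with (14), this shows that at every regular point

$$\|x-z_j\|=\sigma(x)\le2\min\{E(x),l_j\}.\tag{15}$$

*One step from a regular point.* By convexity, $G(z_j)\le c_j$ and (15),

$$\|G'(x)\|\ge w_jE(x)/\sigma(x)\ge w_j/2.\tag{16}$$

Since $a^j\le l_j\le3\rho_j$, we have $\|x\|\le7\rho_j$, and Proposition 2 gives

$$\|U'(x)\|=O(a^{32j})=O(\mu_j)\|G'(x)\|.$$

Hence $(G'(x),e)\ge\|G'(x)\|-2\|U'(x)\|\ge(1-C\mu_j)\|G'(x)\|$. Moreover $s^\delta\le2\|G'(x)\|=O(\mu_j^2)$, so that $s=O(\mu_j^2)$ as well. Now (12) yields

$$G(x^+)\le G(x)-(1-C\mu_j)\,s\,\|G'(x)\|.$$

Put $t=s/\sigma(x)$, so that $t=O(\mu_j)$. By (16) and the Lipschitz property of $\sigma$,

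$$E(x^+)\le E(x)\big(1-(1-C\mu_j)t\big),\qquad\sigma(x^+)\ge\sigma(x)(1-t).$$

In particular $E(x^+)\le E(x)$. Thus (14) applies at $x^+$ and gives $E(x^+)\ge\tau_j/4$. Taking logarithms in the last two displayed inequalities, we obtain

$$\frac{\sigma(x^+)}{\sigma(x)}\ge\Big(\frac{E(x^+)}{E(x)}\Big)^{1+C\mu_j}.\tag{17}$$

*Proof of $(*)$.* Let $x^*\in W_{j-1}$. Then $E(x^*)\le l_j+O(\tau_j)$ and $\sigma(x^*)\ge l_j-O(\tau_j)$. By (14), $E(x^*)>\tau_j$. Also $\sigma(x^*)/E(x^*)\ge1-O(a^{4j})$, so $x^*$ is regular.

Let $x$ be reached from $x^*$ by steps which all start at regular points. Then $\tau_j/4\le E(x)\le E(x^*)$, and multiplication of the inequalities (17) gives

$$\frac{\sigma(x)}{E(x)}\ge\frac{\sigma(x^*)}{E(x^*)}\Big(\frac{E(x)}{E(x^*)}\Big)^{C\mu_j}\ge\big(1-O(a^{4j})\big)\big(1-O(j\mu_j)\big)\ge\frac1{1+a^{3j}}.$$

Thus the points remain regular as long as $E>\tau_j$. Since they converge to $0$ and $E(0)<0$, some step leads from a regular point $x$ to a point $x^+$ with $E(x^+)\le\tau_j$. By (15) and (14),

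$$\|x^+-z_j\|\le\sigma(x)+s\le\sigma(x^+)+2s\le\tau_j+O(\mu_j)\le2\tau_j .$$

Hence $x^+\in W_j$, which proves $(*)$.

*Conclusion.* Fix a sufficiently large index $j_0$. A sequence of steps which starts in $W_{j_0}$ and converges to $0$ meets $W_{j_0+1},W_{j_0+2},\ldots$ in turn. The distance between $W_{j-1}$ and $W_j$ is at least $l_j-O(\tau_j)\ge l_j/2$, so the sequence has infinite length.

Finally, replace $f$ by $f(\cdot+z_{j_0})$. This preserves (2) and the notion of a step, and it preserves (1) with a different $M$. The set $W_{j_0}-z_{j_0}$ contains a ball about the origin. Every process (3), (4) consists of steps and converges to the minimum point by [4]. If it starts in this ball, it therefore has $L=\infty$. ∎

*Proof of Theorem 3.* Every equivalent norm on $\ell_2$ satisfies (H). By the preceding proof, it is enough to construct a norm with the stated bounds which is strictly convex and has property (T). We may assume $\varepsilon\le\frac12$. The function

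$$\nu(s,t)=\varepsilon|s|+\big((1-\varepsilon)^2s^2+t^2\big)^{1/2}$$

is a strictly convex norm on $R^2$, strictly increasing in $|s|$, and

$$s^2+t^2\le\nu(s,t)^2\le s^2+\frac{t^2}{1-\varepsilon}\le s^2+(1+\varepsilon)^2t^2.\tag{18}$$

Let $X_N$ have the basis $e_0,\ldots,e_N$, and define its norm recursively by $\|e_0\|=1$ and

$$\|x+te_j\|=\nu(\|x\|,t),\qquad x\in\operatorname{span}(e_0,\ldots,e_{j-1}).$$

By induction, $X_N$ is strictly convex and $\|x\|_2\le\|x\|\le(1+\varepsilon)\|x\|_2$. The $\ell_2$-sum $B$ of the spaces $X_N$ has the same two properties.

Choose $\alpha,\beta\in(0,1)$ with $\nu(\alpha,\beta)=1$ and $\beta<\varepsilon\alpha$. Define unit vectors in $X_N$ by $u_0=e_0$ and $u_j=\alpha u_{j-1}+\beta e_j$. The function

$$\chi(t)=\|u_{j-1}-tu_j\|=\nu(1-t\alpha,-t\beta)$$

is convex, positive and smooth near $t=1$, and $\chi'(1)\le-\varepsilon\alpha+\beta<0$. Hence there is a $c>0$ such that its slopes are at most $-c$ on $[0,1+c]$.

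For $i>j$ we have $u_i=\alpha^{i-j}u_j+g$, where $g$ is supported on the coordinates beyond the $j$th and $\|g\|_2\le1$. By repeated use of (18), the square of the left side of (11) is at most

$$\chi\big(t+\eta(1-t'\alpha^{i-j})\big)^2+(1+\varepsilon)^2\eta^2 .$$

For $\eta\le c$, the left side of (11) is therefore at most $\chi(t)-c(1-\alpha)\eta+O(\eta^2)$, uniformly in $N,i,j,t,t'$. So (11) holds for small $\eta$, and $B$ has property (T). ∎

## References

1. J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* **362** (2010), 3319–3363.
2. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* **195** (2022), 553–603.
3. R. Deville, G. Godefroy, and V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.
4. Z. Diviš, A note on the method of steepest descent, *J. Approximation Theory* **23** (1978), 73–77.
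5. A. Dvoretzky, Some results on convex bodies and Banach spaces, *in* Proc. Internat. Sympos. Linear Spaces, pp. 123–160, Jerusalem, 1961.
6. Z. Fang, T. Hu, M. Bao, and Q. Liu, A martingale proof of simultaneous convex and smooth renorming, arXiv:2611.30792, 2026.
7. C. Gupta, S. Balakrishnan, and A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.* **22** (2021); arXiv:1908.01089.
8. P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* **38** (1991), 211–227.
9. B. Maurey and G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, *Studia Math.* **58** (1976), 45–90.
10. G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* **20** (1975), 326–350.
11. S. B. Stechkin, On absolute convergence of orthogonal series (Russian), *Dokl. Akad. Nauk SSSR* **102** (1955), 37–40.
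12. A. C. Thompson, Minkowski Geometry, Cambridge University Press, Cambridge, 1996.
13. H.-K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.* **16** (1991), 1127–1138.
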